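# Label Informativeness Without Homophily: The One-Bit Limit and a Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

*Label informativeness* (LI) is the share of a node's label entropy that is explained by the label of one neighbor. It was introduced to describe connectivity patterns that homophily measures miss. However, a heterophilous pattern may become homophilous once some classes are merged. We ask how informative the labels can be when this does not happen. First, we prove that if no merging has positive adjusted homophily, then a neighbor reveals less than 1.71 bits, for any number and sizes of classes. The sharp bound is one bit for balanced classes, and asymptotically one bit whenever all classes are small. Then, we find the exact asymptotic trade-off. Let $H$ be the label entropy, and suppose that every merging has adjusted homophily between $-e^{-\beta H}$ and $e^{-\alpha H}$, where $\alpha\ge\beta\ge0$. As $H\to\infty$, the largest possible LI is $1-\alpha-\beta$ if $\alpha+\beta\le 1/2$, and $1/(4\alpha+4\beta)$ otherwise. Finally, we show that balanced classes force much more homophily, and for sufficiently informative labels we locate the level of imbalance at which this effect disappears.

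## 1 Introduction

In node classification, a graph is useful when its edges say something about the labels. The simplest such relation is *homophily*, where adjacent nodes tend to share a class. Graph neural networks can also succeed on some heterophilous graphs [9, 10], so homophily alone does not describe a dataset well.

Platonov et al. [12] suggest reporting two characteristics. The first is *adjusted homophily*, which is Newman's assortativity coefficient [11]. The second is *label informativeness*, the normalized mutual information between the labels at the two ends of an edge. They observe that known heterophilous datasets have small LI, and they call for datasets with new combinations of the two values.

Their synthetic model shows that such combinations exist. Take four balanced classes, and draw edges only between classes 1 and 4 and between classes 2 and 3. Adjusted homophily is $-1/3$, while $\mathrm{LI}=1$. However, if we merge 1 with 4 and 2 with 3, the graph becomes perfectly homophilous. This raises a question that, to our knowledge, has not been asked: *how informative can the labels be if no grouping of the classes is noticeably homophilous?*

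We start with graphs in which no grouping is homophilous at all. A bipartite pattern has this property and reveals one bit. We prove that it is essentially the best example, however many classes there are.

Then, we allow a small amount of homophily. We bound LI in terms of the label entropy and the extreme values of adjusted homophily over all groupings. The bound holds for every labeled graph, and we show that it is asymptotically attained for all values of the exponents involved. It has two regimes, which meet at $\mathrm{LI}=1/2$.

The closest earlier results concern graph discrepancy [2, 7, 13]. They apply to our question when the classes are balanced and their connections form an unweighted regular graph. With arbitrary class sizes the answer is different: the homophily forced by a given LI can be as small as the square of the regular bound, or smaller. Appendix E gives a detailed comparison.

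In summary, information beyond the first bit or two is always accompanied by homophily between groups of classes, and we determine how much.

## 2 Hidden homophily

Let $G$ be a simple undirected graph with labeled nodes. We ignore classes with no incident edges and assume that $C\ge2$ classes remain. Let $(X,Y)$ be the labels at the ends of a uniformly random, randomly oriented edge. We write
$$P_{ij}=\Pr(X=i,Y=j),\qquad p_i=\sum_jP_{ij},\qquad s=\sum_ip_i^2 .$$
We call $p_i$ the *share* of class $i$. The classes are *balanced* if all shares are equal. Logarithms are natural, so one bit is $\log2$. With $H=H(X)$ and $I=I(X;Y)$, the measures of [12] are
$$h_{adj}=\frac{\sum_iP_{ii}-s}{1-s},\qquad \mathrm{LI}=\frac IH .$$
Any symmetric nonnegative rational matrix with total sum one is the matrix $P$ of a disjoint union of labeled edges. Thus, to construct a graph it suffices to specify $P$.

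### 2.1 Homophily of groupings

A *grouping* is a partition of the classes into at least two nonempty groups. Its adjusted homophily is the value of $h_{adj}$ after each node is relabeled by its group.

**Definition 1.** The *hidden homophily* $h_+$ is the largest adjusted homophily of a grouping, or zero if this value is negative. By $h_*$ we denote the largest absolute value of the adjusted homophily of a grouping.

So, $h_+$ is small when no grouping is noticeably homophilous, and $h_*$ is small when no grouping is noticeably homophilous or heterophilous.

For a set of classes $S$, let $p(S)=\Pr(X\in S)$, $P(S,S)=\Pr(X,Y\in S)$, and
$$Q(S)=P(S,S)-p(S)^2 .$$
This is the covariance of the indicators of $X\in S$ and $Y\in S$, so it does not change when $S$ is replaced by its complement. A grouping $S_1,\dots,S_r$ has adjusted homophily
$$\frac{\sum_t Q(S_t)}{\sum_t p(S_t)(1-p(S_t))}.$$
Hence, the extreme values are attained with two groups, and $h_+$ and $h_*$ are the smallest nonnegative numbers such that, for all $S$,
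$$Q(S)\le h_+\,p(S)(1-p(S)),\qquad |Q(S)|\le h_*\,p(S)(1-p(S)).\tag{1}$$
In particular, $0\le h_+\le h_*\le1$.

### 2.2 Graphs without hidden homophily

**Example.** Split an even number of balanced classes into two halves, and spread the edges uniformly over the pairs from different halves. If $S$ contains fractions $x$ and $y$ of the two halves, then $Q(S)=-(x-y)^2/4$. So $h_+=0$, and a neighbor reveals exactly one bit.

More elaborate patterns gain almost nothing (see Appendix A for the proof).

**Theorem 1.** *Assume that $h_+=0$.*

1. *If the classes are balanced, then $I\le\log2$.*
2. *For arbitrary classes, $I\le\log\frac94+\frac1e$, which is less than $1.71$ bits.*
3. *For every $\varepsilon>0$ there is $s_0>0$, independent of $C$, such that $s\le s_0$ implies $I\le\log2+\varepsilon$.*

Since $s\le\max_ip_i$, the last statement applies whenever all classes are small, even if their sizes differ by many orders of magnitude. Some condition on the sizes is needed for the one-bit bound.

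**Example.** Take four classes, with one edge between classes 1 and 2, five edges between 2 and 3, and six edges between 3 and 4. Then $p=(1,6,11,6)/24$. Up to complements, a nonempty proper set of classes is either a singleton or a pair containing class 1. Among these, only $\{1,2\}$ spans an edge, and $Q(\{1,2\})=\frac{48}{576}-\frac{49}{576}<0$. So $h_+=0$, while
$$I=\tfrac1{12}\log4+\tfrac5{12}\log\tfrac{20}{11}+\tfrac12\log\tfrac{24}{11}>1.08\text{ bits}.$$

The proof of Theorem 1 also gives two explicit inequalities that hold for any value of $h_+$:
$$C^{\mathrm{LI}}\le2+(C-2)h_+\ \ \text{(balanced classes)},\qquad e^I\le3.3+2.2\,Ch_+\ \ \text{(any classes)}.\tag{2}$$
For instance, any dataset with 16 balanced classes and $\mathrm{LI}=3/4$ has a grouping with adjusted homophily at least $3/7$. For comparison, the values reported in [12] give less than half a bit for each of the heterophilous datasets listed there.

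## 3 Label informativeness versus hidden homophily

We now allow $h_+$ to be positive. The answer is expressed through the decreasing function
$$\psi(x)=\max_{0\le b\le1}b(1-xb)=\begin{cases}1-x,&0\le x\le1/2,\\[2pt] \dfrac1{4x},&x\ge1/2.\end{cases}$$

### 3.1 Upper bound

The following theorem is our main result; see Appendix B for the proof.

**Theorem 2.** *For every labeled graph with $h_+>0$,*
$$\mathrm{LI}\le\psi\!\left(\frac1H\log\frac1{h_+h_*}\right)+\frac{23}H .\tag{3}$$
*If $h_*$ is replaced by $1$ in (3), the constant $23$ can be replaced by $2.5$. In terms of the number of classes,*
$$I\le\log(1+Ch_+h_*)+21 .\tag{4}$$

The product $h_+h_*$ treats homophily and heterophily differently. Strong heterophily can make $h_*$ close to one, but it cannot compensate for a vanishing $h_+$.

Let us explain the shape of $\psi$ informally. Put $L=\log\frac1{h_+h_*}$. The main step of the proof shows that an edge can be very informative only if *both* of its classes have share below $e^{-L}$. Suppose that such classes have total share $b$. Since they are not homophilous as a group, they span at most about a fraction $b^2$ of the edges. Each of these edges reveals at most about $H/b-L$. This gives $\mathrm{LI}\lesssim b(1-bL/H)$, and it remains to maximize over $b$.

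### 3.2 Sharpness

Both regimes of (3) are attained, for every split between homophily and heterophily (see Appendix C for the proof).

**Theorem 3.** *Let $\alpha\ge\beta\ge0$. There is a sequence of labeled graphs with $H\to\infty$ such that*
$$h_+\le e^{-\alpha H},\qquad h_*\le e^{-\beta H},\qquad \mathrm{LI}\to\psi(\alpha+\beta).$$
*By Theorem 2, no sequence satisfying these constraints has a larger limit of LI.*

The condition $\alpha\ge\beta$ loses nothing, since $h_+\le h_*$. Table 1 restates the cases $\beta=0$ and $\beta=\alpha$.

*Table 1: Smallest possible $h_+$ and $h_*$ when $H\to\infty$ and $\mathrm{LI}\to\ell$, up to factors $e^{o(H)}$.*

| | $0<\ell\le1/2$ | $1/2\le\ell\le1$ |
|---|---|---|
| $h_+$ | $e^{-H/(4\ell)}$ | $e^{-(1-\ell)H}$ |
| $h_*$ | $e^{-H/(8\ell)}$ | $e^{-(1-\ell)H/2}$ |

The extremal graphs have many small classes, joined by a sparse random pattern, and two large classes. The random pattern carries the information, but its fluctuations create homophilous groups. The large classes absorb slightly more than their expected share of the edges leaving the small ones, and this cancels most of the fluctuations.

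## 4 The role of class size balance

One may suspect that the large classes are only a convenience of the construction. The next theorem shows that imbalance is necessary. Its error term $s$ is exactly the baseline subtracted in the definition of adjusted homophily. The proofs for this section are in Appendix D.

**Theorem 4.** *For every labeled graph, with $K=e^I$,*
$$h_+\ge\frac1{2000}\min\left\{\frac{K^2}C,\sqrt{\frac KC}\right\}-s .$$

For balanced classes, $s=1/C$ and $H=\log C$. Thus, if $\mathrm{LI}\ge1/3$ and $C$ is large, then $h_+$ is at least of order $e^{-(1-\mathrm{LI})H/2}$. For $\mathrm{LI}\ge1/2$, the value in Table 1 is the square of this. The change between the two behaviors happens within a constant factor in $s$.

**Theorem 5.** *Fix $\ell\in[1/3,1)$ and let $\sigma=C^{-(1-\ell)/2}$. Consider graphs with $C$ classes and $I\ge\ell\log C$, so that $\mathrm{LI}\ge\ell$.*

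1. *If $s\le\sigma/4000$, then $h_+\ge\sigma/4000$.*
2. *For all large $C$, there is such a graph with $s=O(\sigma)$ and $h_+=O(\sigma^2\log^3C)$.*

Note that in the second statement every class has a vanishing share.

## 5 Conclusion

We asked how much label informativeness can exist without homophily between groups of classes. With no such homophily, the answer is about one bit. With a small amount, the answer is given by the function $\psi$, and it depends on homophily and heterophily only through the product $h_+h_*$. Hence, highly informative datasets that are far from both sides of the homophily–heterophily dichotomy do exist, but they need many classes. When a new heterophilous dataset with high LI is proposed, it is worth checking how homophilous its groupings are.

**Limitations.** The constants in (3) and (4) are too large for current benchmarks, where (2) is more useful. The best constant in the second part of Theorem 1 lies between 1.08 and 1.71 bits, and we do not determine it. We also do not locate the threshold of Theorem 5 for $\ell<1/3$. The homophilous group that our bounds guarantee may have a small share. Finally, all results concern edges and labels only, and we make no claims about node features or the accuracy of particular models.

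## A Analysis of graphs without hidden homophily

We use the following notation in all the proofs:
$$w_{ij}=\frac{P_{ij}}{p_ip_j},\qquad T_{ij}=\frac{P_{ij}}{p_i},\qquad B=P-pp^\top,\qquad\log_+x=\max\{\log x,0\}.$$
Then $Q(S)=\mathbf 1_S^\top B\mathbf 1_S$ and $B\mathbf 1=0$. We number the classes so that $p_1\ge\dots\ge p_C$, and put $U=\min\{X,Y\}$ and $V=\max\{X,Y\}$. Thus, $U$ is the class with the *larger* share. With $w=w_{UV}$, we have $I=\mathbb E\log w$. Also, $w\le1/p_U$, because $P_{UV}\le p_V$.

### A.1 Merging a class with its preferred neighbors

**Lemma 1.** *For any labeled graph, let $\tau_i=\frac94+\frac{3h_+}{2p_i}$. Then*
$$\Pr(U=i,\ w>\tau_i)\le\tau_ip_i^2\quad\text{for all }i,\qquad\text{and}\qquad\mathbb E\log_+\frac w{\tau_U}\le\frac1e .$$

*Proof.* Let $N_i=\{j>i:w_{ij}>\tau_i\}$, and suppose that $p(N_i)\ge p_i/2$. All classes in $N_i$ have share at most $p_i$. So some $N\subseteq N_i$ has share $t\in[p_i/2,p_i]$: we take a single class of share at least $p_i/2$ if there is one, and otherwise add classes one at a time. Applying (1) to $S=\{i\}\cup N$, we get
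$$2\tau_ip_it<P(S,S)\le(p_i+t)^2+h_+(p_i+t)\le\tfrac92p_it+3h_+t=2\tau_ip_it,$$
a contradiction.

Hence, $S=\{i\}\cup N_i$ has share less than $3p_i/2$, and (1) gives $P(S,S)\le\tau_ip_i^2$. The event $\{U=i,\ w>\tau_i\}$ implies $X,Y\in S$, which proves the first claim. Since $w\le1/p_U$ and $x\log_+(1/x)\le1/e$,
$$\mathbb E\log_+\frac w{\tau_U}\le\sum_ip_i\cdot\tau_ip_i\log_+\frac1{\tau_ip_i}\le\frac1e.\qquad\square$$

### A.2 Proof of Theorem 1 and inequalities (2)

**Balanced classes.** For $i\ne j$, inequality (1) with $S=\{i,j\}$ gives $w_{ij}\le2+(C-2)h_+$. With $S=\{i\}$, it gives $w_{ii}\le1+(C-1)h_+\le2+(C-2)h_+$. Since $C^{\mathrm{LI}}=e^I\le\max_{i,j}w_{ij}$, we obtain the first inequality in (2) and part 1.

**Arbitrary classes.** By Lemma 1,
$$I\le\frac1e+\mathbb E\log\left(\frac94+\frac{3h_+}{2p_U}\right).\tag{5}$$
This proves part 2. Further, $\mathbb E[1/p_U]\le\mathbb E[1/p_X]=C$. By Jensen's inequality, $e^I\le e^{1/e}(\frac94+\frac32Ch_+)$, which gives the second inequality in (2).

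**Small classes.** Let $h_+=0$. Fix an integer $t\ge4$ and put $\gamma=t^{-1/2}$. Call a pair $(i,j)$ *heavy* if $w_{ij}>2+\gamma^2$. We claim that the following configuration cannot occur:

$(\ast)$ $A$ and $A'$ are disjoint nonempty sets of classes, all pairs in $A\times A'$ are heavy, $p(A')\ge p(A)$, and every class in $A'$ has share at most $\gamma p(A)$.

Indeed, in this case some $A''\subseteq A'$ satisfies $p(A)\le p(A'')\le(1+\gamma)p(A)$. For $S=A\cup A''$, we then have
$$p(S)^2=4p(A)p(A'')+(p(A'')-p(A))^2\le(4+\gamma^2)p(A)p(A'')<P(S,S),$$
which contradicts $h_+=0$.

We now bound the mass of the heavy pairs under the product distribution $p\otimes p$. By $(\ast)$ with $A=\{i\}$, the heavy partners $j$ of $i$ with $p_j\le\gamma p_i$ have total share less than $p_i$. So the heavy pairs with $p_j/p_i\notin(\gamma,1/\gamma)$ have mass at most $2s$. Call the other heavy pairs *close*, and let $\rho$ be their mass.

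To bound $\rho$, we use the counting argument of [8]. Draw $i_1,\dots,i_t,j_1,\dots,j_t$ independently from $p$. By two applications of Jensen's inequality, all $t^2$ pairs $(i_a,j_b)$ are close with probability at least $\rho^{t^2}$. Suppose that this happens and that the $2t$ classes are distinct. Name the two sides $A$ and $A'$ so that $p(A)\le p(A')$. Every $j\in A'$ has
$$p_j\le\frac1\gamma\min_{i\in A}p_i\le\frac{p(A)}{t\gamma}=\gamma p(A),$$
so we obtain $(\ast)$, which is impossible. Thus, two of the draws must coincide, and $\rho^{t^2}\le\binom{2t}2s\le2t^2s$.

Finally,
$$\log w\le\log\left(2+\tfrac1t\right)+\mathbf 1\{2+\tfrac1t<w\le\tfrac94\}\log\tfrac98+\mathbf 1\{w>\tfrac94\}\log\tfrac1{p_U}.$$
The second term has expectation at most $\frac94(2s+\rho)\log\frac98\le2s+\rho$. By Lemma 1 and the concavity of $x\log(1/x)$, the third has expectation at most $\frac94\sum_ip_i^2\log\frac1{p_i}\le\frac94s\log\frac1s$. Therefore,
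$$I\le\log\left(2+\tfrac1t\right)+2s+(2t^2s)^{1/t^2}+\tfrac94s\log\tfrac1s .$$
Choosing first $t$ large and then $s_0$ small proves part 3. $\square$

## B Proof of Theorem 2

Throughout this appendix, $h_+>0$ and $\Delta=h_+h_*$. The aim is to replace $h_+$ by $\Delta$ in (5), and then to optimize over the class sizes.

### B.1 Neighbor distributions of small classes

Let $R=\{i:p_i\le h_+\}$ and $g_{ij}=T_{ij}-p_j$, so that $B_{ij}=p_ig_{ij}$. For $i\in R$, define
$$W_i=\sum_{j\in R}|g_{ij}|\min\{|g_{ij}|,h_+\}.$$

**Lemma 2.** $\sum_{i\in R}p_i\sqrt{W_i}\le72\sqrt\Delta$.

*Proof.* Let $x\in[0,1]^C$ be supported on $R$, and let a random set $S$ contain each $i$ independently with probability $x_i$. Since $B_{ii}\ge-p_i^2\ge-h_+p_i$ on $R$,
$$\mathbb E\,Q(S)=x^\top Bx+\sum_iB_{ii}x_i(1-x_i)\ge x^\top Bx-h_+\sum_ip_ix_i .\tag{6}$$
By (1), the left-hand side is at most $h_+\sum_ip_ix_i$. Hence,
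$$x^\top Bx\le2h_+\sum_ip_ix_i .\tag{7}$$

Put $q=h_+/(2h_*)\le1/2$, and let $A$ contain each class of $R$ independently with probability $q$. Define $Z_i=\sum_{j\in A}g_{ij}$ and $F=\{i\in R:Z_i>0\}$. Applying (7) to $x=(\mathbf 1_A+q\mathbf 1_F)/2$, we get
$$Q(A)+2q\sum_{i\in R}p_i\max\{Z_i,0\}+q^2Q(F)\le4h_+(p(A)+q).$$
Every set $S$ satisfies $qQ(S)\ge-qh_*/4=-h_+/8$. In particular, (6) gives $\mathbb E\,Q(A)\ge q^2Q(R)-qh_+\ge-\frac98qh_+$. Taking expectations and using $\mathbb E\,p(A)\le q$, we obtain
$$2\sum_{i\in R}p_i\,\mathbb E\max\{Z_i,0\}\le\left(8+\tfrac98+\tfrac18\right)h_+ .$$
Also, $\sum_{i\in R}p_i\mathbb EZ_i=qQ(R)\ge-h_+/8$. Since $|z|=2\max\{z,0\}-z$,
$$\sum_{i\in R}p_i\,\mathbb E|Z_i|\le10h_+ .\tag{8}$$

Now, fix $i\in R$, and let $Z_i'$ be an independent copy of $Z_i$. The difference $Z_i-Z_i'$ is distributed as $\sum_{j\in R}\epsilon_j\chi_jg_{ij}$. Here the $\epsilon_j$ are uniform signs, the $\chi_j$ are Bernoulli variables with mean $2q(1-q)\ge q$, and all are independent. Put
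$$\Sigma=\sum_{j\in R}\chi_jg_{ij}^2,\qquad\mu_i=\mathbb E\sqrt\Sigma .$$
Khintchine's inequality (see [5]) gives $\mathbb E|\sum_j\epsilon_jc_j|\ge\|c\|_2/\sqrt3$ for any real vector $c$. Thus, $\mu_i\le2\sqrt3\,\mathbb E|Z_i|$, and (8) yields $\sum_{i\in R}p_i\mu_i\le35h_+$.

On the other hand, $\sqrt\Sigma=\sum_j\chi_jg_{ij}^2/\sqrt\Sigma$, where zero terms are omitted. Given $\chi_j=1$, we have $\sqrt\Sigma\le|g_{ij}|+\sqrt{\Sigma_{-j}}$, where $\Sigma_{-j}$ is the sum without its $j$-th term. Put $M_i=\mu_i+h_+$. By Jensen's inequality,
$$M_i\ge\mu_i\ge q\sum_{j\in R}\frac{g_{ij}^2}{|g_{ij}|+M_i}\ge q\sum_{j\in R}\frac{|g_{ij}|\min\{|g_{ij}|,M_i\}}{2M_i}\ge\frac{qW_i}{2M_i}.$$
Hence, $\sqrt{W_i}\le\sqrt{2/q}\,M_i=2\sqrt{h_*/h_+}\,M_i$. It remains to note that $\sum_{i\in R}p_iM_i\le36h_+$. $\square$

### B.2 Only edges between small classes are informative

**Lemma 3.** $I\le21+\mathbb E\log_+(\Delta/p_U)$.

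*Proof.* Let $r=p_Uw=T_{VU}$ and $J=\log_+\frac r{4p_U+4\Delta}$. Then
$$\log w\le\log8+\log_+\frac\Delta{p_U}+J .$$
We claim that
$$J\le\log_+\frac w{\tau_U}+\mathbf 1\{U\in R,\ w\ge2\}\log\left(1+\frac{\min\{|g_{VU}|,h_+\}}\Delta\right).\tag{9}$$
If $w<2$, then $J=0$. If $U\notin R$, then $\tau_U<4$, and the first term suffices. In the remaining case, we write
$$J\le\log_+\frac r{4h_+}+\log_+\frac{\min\{r,4h_+\}}{4\Delta},$$
and (9) follows from $\tau_Up_U<4h_+$ and $r\le2g_{VU}$.

The first term of (9) has expectation at most $1/e$ by Lemma 1. For the second, note that $U\in R$ implies $V\in R$, that $\Pr(V=i,U=j)\le2p_iT_{ij}$, and that $T_{ij}\le2g_{ij}$ whenever $w_{ij}\ge2$. We apply Jensen's inequality first over $j$ and then over $i$. By Lemma 2, the expectation of the second term is at most
$$2\sum_{i\in R}p_i\log\left(1+\frac{2W_i}\Delta\right)\le4\sum_{i\in R}p_i\log\left(1+\sqrt{\frac{2W_i}\Delta}\right)\le4\log(1+72\sqrt2).$$
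Finally, $\log8+1/e+4\log(1+72\sqrt2)<21$. $\square$

Since $p_U\ge p_X$, Jensen's inequality gives $\mathbb E\log_+(\Delta/p_U)\le\log(1+C\Delta)$. This proves (4).

### B.3 Optimizing over class sizes

**Lemma 4.** *For every $L\ge0$,*
$$\mathbb E\log_+\frac{e^{-L}}{p_U}\le H\psi(L/H)+2h_+L .$$

*Proof.* Let $S_z=\{i:p_i<e^{-z}\}$. Then
$$H=\int_0^\infty p(S_z)\,dz,\qquad\mathbb E\log_+\frac{e^{-L}}{p_U}=\int_L^\infty P(S_z,S_z)\,dz .$$
Put $b=p(S_L)$ and $b'=b+h_+(1-b)\le1$. For $z\ge L$, we have $p(S_z)\le b$, so (1) gives $P(S_z,S_z)\le b'p(S_z)$. For $z\le L$, we have $p(S_z)\ge b$. Hence, the second integral is at most $b'(H-bL)$.

If $H\le2L$, then
$$b'(H-bL)\le b(H-bL)+h_+H\le\frac{H^2}{4L}+2h_+L .$$
If $H>2L$, then
$$b'(H-bL)=b'(H-2L)+b'(2-b)L\le H-2L+b(2-b)L+2h_+L\le H-L+2h_+L.\qquad\square$$

To prove (3), we take $L=\log(1/\Delta)$. Since $\Delta\ge h_+^2$, we have $2h_+L\le4h_+\log(1/h_+)\le4/e<2$. Lemmas 3 and 4 now give $I\le H\psi(L/H)+23$.

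For the version without $h_*$, we take $L=\log(1/h_+)$ and use (5) in place of Lemma 3. The additive term is then at most $\frac1e+\log\frac{15}4+\frac2e<2.5$. This completes the proof of Theorem 2. $\square$

## C Construction of extremal graphs

### C.1 A random pattern on the small classes

**Lemma 5.** *For all integers $n\ge2$ and $D\ge1$, there is a symmetric $n\times n$ matrix $P^\circ$ with row sums $1/n$, whose entries are nonnegative integer multiples of $1/(2nD)$, with the following property. For every nonempty $S$, with $\theta=|S|/n$,*
$$|P^\circ(S,S)-\theta^2|\le\theta\sqrt{\frac{6\theta\log(e/\theta)}D}+\frac{3\theta\log(en)}D .$$

*Proof.* Take independent uniform permutations $\pi_1,\dots,\pi_D$ with matrices $\Pi_1,\dots,\Pi_D$, and put $P^\circ=\frac1{2nD}\sum_t(\Pi_t+\Pi_t^\top)$. Then $nD\,P^\circ(S,S)$ equals $Z=\sum_t|\pi_t(S)\cap S|$. This is a sum of independent hypergeometric variables, and its mean is $\mu=Dn\theta^2$.

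By [6, Theorem 4], the moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable. So Bernstein's inequality applies:
$$\Pr\left(|Z-\mu|>\sqrt{2\mu u}+u\right)\le2e^{-u}.$$
For $|S|=m$, we take $u=3m\log(en/m)$. There are at most $(en/m)^m$ such sets, so the total failure probability is at most $2\sum_{m\ge1}e^{-2m}<1$. Dividing the deviation by $nD$ gives the claim. $\square$

### C.2 Adding large classes

**Lemma 6.** *Let $a,b,\kappa$ be positive rational numbers with $a+b=1$ and $\kappa\le\min\{a^2,b^2\}/2$. Let $n\ge2$, $D$, and $k$ be positive integers with $2\le k\le\kappa\sqrt D/20$. Then there is a labeled graph with $k$ classes of share $a/k$ and $n$ classes of share $b/n$ such that*
$$h_+\le\frac{18\log(en)}{b\kappa D},\qquad h_*\le\frac\kappa{ab}+\frac{18\log(en)}{b\kappa D},\qquad I\ge(b^2-\kappa)\log\frac n{4D}-1 .$$

*Proof.* Call the $k$ classes *large* and the $n$ classes *small*. We define $P$ by blocks.

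- The small–small block is $(b^2-\kappa)P^\circ$.
- Each of the two mixed blocks has mass $ab+\kappa$, spread uniformly.
- The large–large block has mass $a^2-2\kappa$ spread uniformly over all ordered pairs, plus mass $\kappa$ spread uniformly over ordered pairs of distinct classes.

The row sums are $a/k$ and $b/n$, as required.

Let $S$ contain a fraction $\theta$ of the small classes and a fraction $\varphi$ of the large ones. Passing to the complement, we may assume that $\theta\le1/2$. Let $S^\circ$ be the set of small classes in $S$, and put $Q^\circ=P^\circ(S^\circ,S^\circ)-\theta^2$. Direct expansion gives
$$Q(S)=(b^2-\kappa)Q^\circ-\kappa(\theta-\varphi)^2-\frac{\kappa\,\varphi(1-\varphi)}{k-1},\tag{10}$$
$$p(S)(1-p(S))=b\theta(1-\theta)+a\varphi(1-\varphi)+ab(\theta-\varphi)^2\ge\frac{b\theta}2 .\tag{11}$$

Put $\lambda=\log(en)$ and $f=\theta\sqrt{6\theta\log(e/\theta)/D}$, with $f=0$ if $\theta=0$. Then $|Q^\circ|\le f+3\theta\lambda/D$. We use two estimates:
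$$f\le\frac{\kappa\theta^2}4+\frac{6\theta\lambda}{\kappa D},\qquad f\le\theta\sqrt{\frac6D}\le\frac{\kappa\theta}{8k}.\tag{12}$$
The first follows from the AM–GM inequality. The second follows from $\theta\log(e/\theta)\le1$ and the assumption on $k$.

If $|\theta-\varphi|\ge\theta/2$, then $\kappa(\theta-\varphi)^2\ge\kappa\theta^2/4$, and we use the first estimate in (10). Otherwise $\theta/2<\varphi<3/4$, so $\varphi(1-\varphi)\ge\theta/8$, and we use the second. In both cases, $Q(S)\le9\theta\lambda/(\kappa D)$. Together with (11), this proves the bound on $h_+$.

In the other direction, (10)–(12) give
$$-Q(S)\le\kappa\left[(\theta-\varphi)^2+\varphi(1-\varphi)+\theta(1-\theta)\right]+\frac{3\theta\lambda}D\le\left(\frac\kappa{ab}+\frac{6\lambda}{bD}\right)p(S)(1-p(S)),$$
which proves the bound on $h_*$.

Finally, the small–small block has mass $b^2-\kappa\ge b^2/2$, and each of its nonzero entries has $w_{ij}\ge n/(4D)$. The other blocks contribute at least $-1/e$ to $I=\sum_{i,j}p_ip_jw_{ij}\log w_{ij}$, because $x\log x\ge-1/e$. $\square$

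### C.3 Proof of Theorem 3

Fix a rational $b\in(0,1)$ and $\varepsilon>0$, and let $n\to\infty$. We apply Lemma 6 with
$$k=2,\qquad\kappa=\frac1{\lceil n^{(\beta+\varepsilon)b}\rceil},\qquad D=\lceil n^{(\alpha+\beta+3\varepsilon)b}\rceil .$$
Since $\alpha\ge\beta$, we have $\kappa^2D\to\infty$. Also, $\kappa\to0$, so the assumptions hold for large $n$. The resulting graph has
$$H=b\log n+O(1),\qquad h_+=O\!\left(n^{-(\alpha+2\varepsilon)b}\log n\right),\qquad h_*=O\!\left(n^{-(\beta+\varepsilon)b}\right).$$
Thus, $h_+\le e^{-\alpha H}$ and $h_*\le e^{-\beta H}$ for large $n$. Moreover,
$$\mathrm{LI}\ge b\left(1-(\alpha+\beta+3\varepsilon)b\right)-o(1).$$
The supremum of the main term over $b$ and $\varepsilon$ is $\psi(\alpha+\beta)$. A diagonal choice of the parameters gives a sequence with $H\to\infty$ and $\liminf\mathrm{LI}\ge\psi(\alpha+\beta)$. The matching upper bound follows from Theorem 2, or from Theorem 1 if $h_+=0$. $\square$

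## D Analysis of class size balance

### D.1 Proof of Theorem 4

Put $\zeta=2(h_++s)$. We first represent the classes by vectors, and then compare each vector with an average over its neighbors.

**Vector representation.** Let $\Gamma$ be a positive semidefinite matrix with unit diagonal and nonnegative entries. Let $x$ be the sign vector of a centered Gaussian vector with covariance $\Gamma$. As in [4],
$$\mathbb E\,x_ix_j=\tfrac2\pi\arcsin\Gamma_{ij}\in\left[\tfrac2\pi\Gamma_{ij},\,\Gamma_{ij}\right].$$
By (1), $x^\top Bx=4Q(\{i:x_i=1\})\le h_+$. Taking expectations, we get
$$\frac2\pi\sum_{i,j}P_{ij}\Gamma_{ij}-\sum_{i\ne j}p_ip_j\Gamma_{ij}\le h_++s .$$
So the matrix $N_{ij}=P_{ij}-2p_ip_j\mathbf 1\{i\ne j\}$ satisfies $\sum_{i,j}N_{ij}\Gamma_{ij}\le\zeta$ for all such $\Gamma$.

Maximizing this sum over $\Gamma$ is a semidefinite program. It is strictly feasible, as we can take all off-diagonal entries equal to $1/2$. By strong duality, there are numbers $y_i$ with $\sum_iy_i\le\zeta$ and a symmetric nonnegative matrix $Z$ with zero diagonal such that $\mathrm{diag}(y)-N-Z$ is positive semidefinite. After dividing its $(i,j)$ entry by $p_ip_j$, we still have a Gram matrix. With $\Lambda_i=y_i/p_i^2$, we thus obtain vectors $v_i$ such that
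$$\langle v_i,v_j\rangle\le2-w_{ij}+\Lambda_i\mathbf 1\{i=j\},\qquad\|v_i\|^2\le\Lambda_i,\qquad\sum_ip_i^2\Lambda_i\le\zeta .\tag{13}$$

**Averaging over neighbors.** To discount the long vectors, we define
$$m_j=\max\left\{1,\frac{p_j\Lambda_j}\zeta\right\},\qquad c_{ij}=\frac{T_{ij}}{m_j},\qquad K_i=\sum_jc_{ij}w_{ij},\qquad u_i=\sum_jc_{ij}v_j .$$
Then $\sum_jc_{ij}\le1$. Since $T_{ij}=p_jw_{ij}$, we also have $\sum_jc_{ij}^2\Lambda_j\le\zeta K_i$. In particular, $c_{ii}\Lambda_i\le\sqrt{\Lambda_i\zeta K_i}$. By (13),
$$\|u_i\|^2\le2+\zeta K_i,\qquad\langle v_i,u_i\rangle\le2-K_i+\sqrt{\Lambda_i\zeta K_i}.$$
The Cauchy–Schwarz and AM–GM inequalities give
$$K_i\le2+\sqrt{2\Lambda_i}+2\sqrt{\Lambda_i\zeta K_i}\le2+\sqrt{2\Lambda_i}+\frac{K_i}2+2\zeta\Lambda_i ,$$
so $K_i\le4+3\sqrt{\Lambda_i}+4\zeta\Lambda_i$.

Let $r_i=m_i\max\{1,1/(Cp_i)\}\ge1$. Then $\Lambda_i\le\zeta Cr_i$. Also, $\zeta C\ge2sC\ge2$. Therefore,
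$$K_i\le r_i\left(6\sqrt{\zeta C}+4\zeta^2C\right).$$

**Passing to mutual information.** From $\log_+x\le x/e$ and (13), we get $\sum_ip_i\log m_i\le1/e$ and $\sum_ip_i\log r_i\le2/e$. By Jensen's inequality,
$$I=\sum_ip_i\sum_jT_{ij}\log\frac{w_{ij}}{m_j}+\sum_jp_j\log m_j\le\sum_ip_i\log K_i+\frac1e\le\log\left(6\sqrt{\zeta C}+4\zeta^2C\right)+\frac3e .$$
As $10e^{3/e}<31$, we obtain $K\le31\max\{\sqrt{\zeta C},\zeta^2C\}$. Thus,
$$h_++s=\frac\zeta2\ge\frac12\min\left\{\frac{K^2}{961C},\sqrt{\frac K{31C}}\right\},$$
which implies the theorem. $\square$

### D.2 Proof of Theorem 5

Since $K\ge C^\ell\ge C^{1/3}$, the minimum in Theorem 4 equals $\sqrt{K/C}\ge\sigma$. This proves the first statement.

For the second, we apply Lemma 6 with
$$a=\frac1{\lceil\log C\rceil},\qquad\kappa=\frac{a^2}2,\qquad D=\lfloor e^{-6}C^{1-\ell}\rfloor,\qquad k=\left\lfloor\frac{\kappa\sqrt D}{20}\right\rfloor,\qquad n=C-k .$$
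For large $C$, the assumptions hold and $n\ge C/2$. We get
$$s=\frac{a^2}k+\frac{b^2}n=O(D^{-1/2})=O(\sigma),\qquad h_+=O\!\left(\frac{\log^3C}D\right)=O(\sigma^2\log^3C).$$
Finally, $b^2-\kappa\ge1-2a$ and $0\le\log\frac n{4D}\le\log C\le1/a$. Hence,
$$I\ge\log\frac n{4D}-3\ge\ell\log C+6-\log8-3\ge\ell\log C.\qquad\square$$

## E Additional related work

Suppose that $P$ is the normalized adjacency matrix of a simple $d$-regular graph on the $C$ classes. Then $e^I=C/d$. Up to normalization and a lower-order term, the largest and smallest values of $Q(S)$ are the positive and negative *discrepancy* of that graph.

Erdős et al. [3] bound the larger of the two discrepancies from below, and Bollobás and Scott [2] bound their product. Inequality (4) is a counterpart of the product bound for mutual information, with arbitrary weights and class sizes. The sampling step of Lemma 2, which combines a random set with a thinned set of the vertices that favor it, follows the idea of these two papers.

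Räty et al. [13] prove lower bounds on positive discrepancy alone, which are optimal for $d$ up to about $C^{3/4}$. Janzer et al. [7] prove the bound conjectured in [13] for $C^{3/4}<d\le(1/2-\varepsilon)C$. In our terms, the density $1/2$ at which these results stop corresponds to one bit. Theorem 4 carries the first two bounds of [13] over to our setting. Its proof uses the rounding of [4], and deriving a matrix inequality from small positive discrepancy by such rounding also appears in [14].

Discrepancy compares edge counts with a uniform density, while adjusted homophily compares them with the products $p_ip_j$. For unequal classes these are different problems. Theorems 3 and 5 show that the bounds for regular graphs then fail by polynomial factors, and the regime $\psi(x)=1/(4x)$ has no counterpart in those works.

Finally, $\sum_tQ(S_t)$ is the modularity of a grouping. Agdur et al. [1] prove that sparse graphs of average degree $\bar d$ have modularity $\Omega(\bar d^{-1/2})$ under assumptions on the degree sequence. Theorem 2 needs no assumptions on sparsity or class sizes.
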